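\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\A}{\mathbf{A}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\EB}{\mathbb{E}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newenvironment{restated}[2]{\par\medskip\noindent\textbf{#1 (#2).}\itshape}{\par}

\title{A Direct Proof of the Global Optimum for\\ Graph-Relational Domain Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem on graph-relational domain adaptation (GRDA) says that the value of its adversarial game is the entropy of the domain graph's edge density. The existing proof computes the optimal discriminator for every encoder, substitutes it into the loss, and applies Jensen's inequality to the entropy function. In this work, we remove all three steps. A discriminator that ignores its input gives the upper bound, and one use of $\log x\le x-1$ gives the case of equality. The proof covers every graph and asks less of the discriminator: it must represent one constant, rather than a conditional probability for every encoder. We also determine when the inner-product discriminator of GRDA has enough capacity. The theorem holds for it exactly when the edge density is at least $1/2$; below that density the value is $\log 2$.
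\end{abstract}

\section{Introduction}
Adversarial domain adaptation (DA) trains an encoder to hide information about domains from a discriminator, and its guarantees come from the optimum of this game. In GRDA, introduced by \citet{GRDA}, the domains are the nodes of a graph, and the discriminator guesses whether two encodings come from adjacent domains. Their main result (their Theorem 4.1) states that the loss of the best discriminator is at most $H(\rho)$, the binary entropy of the edge density $\rho$. The bound is tight, and it is reached whenever the encodings leave the probability of an edge unchanged.

The existing proof begins by solving the discriminator's problem for an arbitrary encoder (their Lemma 4.1). It takes for granted that the discriminator can represent the solution, rewrites the loss as an average of entropies, and bounds this average by concavity. However, the theorem never mentions that solution. To bound a minimum from above, one candidate is enough, and a lower bound is needed only for encoders that reveal nothing about the edge. We therefore compare every discriminator with the one that always answers $\rho$. This paper contributes the following:
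\begin{itemize}
\item We prove the bound, its tightness and the condition for equality in a few lines, with no optimal-discriminator lemma, no concavity of $H$ and no Jensen's inequality (Theorem~\ref{thm:main}).
\item The same comparison shows that the condition for equality is necessary, a converse that \citet{GRDA} use in their corollaries (Proposition~\ref{prp:converse}).
\item We show that the capacity assumption, which we weaken, cannot be dropped, and we find the value of the inner-product game on every graph (Sec.~\ref{sec:implication}).
\end{itemize}

\section{Related Work}
\textbf{Optima of Adversarial Games.}
The plan of computing the best discriminator and substituting it back is that of \citet{GAN}. It is followed by \citet{GRDA}, whose proof is the only one of this theorem that we know, and by \citet{TSDA} for a related game. One may replace the Jensen step by the fact that conditioning reduces entropy \citep{CT}, but the best discriminator is then still needed to identify the loss with a conditional entropy. In contrast, we verify a saddle point directly. For GANs it is well known that a constant discriminator forms part of a saddle point; see \citet[Proposition 1]{FO}.

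\textbf{Constant Predictors and Likelihood Ratios.}
Our tools are classical, and our contribution is their use for GRDA. The closest earlier argument is that of \citet{Vinfo}, whose usable information is nonnegative because a predictor may ignore its input, and is zero under independence. Comparison with constant predictors also underlies the work of \citet{BK} and \citet{LEACE}. The ratio $W$ below is a gambler's wealth in the sense of \citet{Kelly}, and an empirical version is the test statistic of \citet{EC2ST}. Applying $\log x\le x-1$ to a likelihood ratio is the textbook route to Gibbs' inequality. We use none of these works' results in our proofs.

\textbf{Inner-Product Decoders.}
\citet{SIGVAE} observe empirically that sigmoid inner-product decoders are poorly suited to sparse graphs, and \citet{SigLIP} add a bias to such a decoder to offset an excess of negative pairs. Sec.~\ref{sec:implication} gives an exact form of this limitation for the GRDA game.

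\section{Method}
We recall the game and then define the one quantity on which the proof rests.

\subsection{Problem Setting and Notation}
Let $\A\in\{0,1\}^{N\times N}$ be the adjacency matrix of a graph on $N$ domains. Draw $(\x,u)$ and $(\x',u')$ independently from any distribution $p(\x,u)$ of data and domain indices. An encoder $E$ produces $\e=E(\x,u,\A)$ and $\e'=E(\x',u',\A)$. Put
\begin{align*}
a=\A_{uu'},\qquad \rho=\EB[a]=\EB_{i,j}[\A_{ij}],\qquad
\alpha=\alpha(\e,\e')=\sum_{i,j}\A_{ij}\,p(i|\e)\,p(j|\e').
\end{align*}
Since the two samples are independent, $p(i|\e)p(j|\e')$ is the conditional law of $(u,u')$ given $(\e,\e')$. Hence
\begin{align}
\alpha=\EB[a\,|\,\e,\e'].\label{eq:alpha}
\end{align}
A discriminator $D$, taken from a class $\mathcal D$, outputs an edge probability $q=q_D(\e,\e')\in[0,1]$. The encoder maximizes
\begin{align*}
C_d(E)=\inf_{D\in\mathcal D}L_d(D,E),\qquad\text{where}\qquad
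L_d(D,E)=\EB[-a\log q-(1-a)\log(1-q)].
\end{align*}
The quantity bounded by \citet{GRDA} is $C_d(E)$, the loss at the optimal $D$. We write $H(t)=-t\log t-(1-t)\log(1-t)$, with natural logarithms and $0\log0=0$. All maps are measurable, constant encoders are allowed, and equalities between random variables hold almost surely.

\subsection{Comparison with a Constant Discriminator}
\textbf{Capacity.}
The proof of \citet{GRDA} sets $q=\alpha$, so it assumes that $\mathcal D$ can represent $\alpha$ for every encoder. We need only the following.
\begin{align}
\text{$\mathcal D$ has members with constant output equal to, or arbitrarily close to, $\rho$.}\tag{C}\label{eq:C}
\end{align}
An unrestricted discriminator satisfies \eqref{eq:C} on every graph. For the GRDA form $q=\sigma(D(\e)^\top D(\e'))$, where $\sigma$ is the sigmoid and constant maps $D$ are allowed, \eqref{eq:C} is a special case of the original assumption. Indeed, a constant encoder has $\alpha=\rho$, so that assumption provides a vector $\z$ with $\sigma(\z^\top\z)=\rho$, and we take $D\equiv\z$. The same holds with any other function in place of the inner product.

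\textbf{Likelihood Ratio.}
For $0<\rho<1$, divide the probability that $D$ gives to the true answer by the probability that the constant $\rho$ gives to it:
\begin{align}
W=a\,\frac{q}{\rho}+(1-a)\,\frac{1-q}{1-\rho}.\label{eq:W}
\end{align}
As $a$ is $0$ or $1$, we have $\log W=a\log\frac q\rho+(1-a)\log\frac{1-q}{1-\rho}$. Taking expectations gives
\begin{align}
H(\rho)-L_d(D,E)=\EB[\log W].\label{eq:gain}
\end{align}
Both sides are defined in $[-\infty,\infty)$ because $W$ is bounded.

\section{Theory}
We first state the global optimum for general graphs, and then examine the inner-product discriminator on particular graphs. \textbf{Appendix~\ref{app:proof} proves each statement in full.}

\subsection{Analysis for GRDA}\label{sec:analysis}

\begin{theorem}[\textbf{Global Optimum for GRDA}; \citealp{GRDA}]\label{thm:main}
Assume \eqref{eq:C}. For any adjacency matrix $\A$ and any encoder $E$,
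\begin{align*}
C_d(E)\le H(\EB_{\e,\e'}\alpha(\e,\e'))=H(\EB_{i,j}[\A_{ij}]).
\end{align*}
Equality holds when $\alpha=\rho$, that is, when $\EB[\A_{uu'}|\e,\e']=\EB_{i,j}[\A_{ij}]$. Every encoder with $\e$ independent of $u$ meets this condition, so the bound is tight.
\end{theorem}

The reason is that Eqn.~\ref{eq:W} is symmetric in $a$ and $q$. The discriminator can force $W=1$ by choosing $q=\rho$, whatever the encoder does. The encoder can force $\EB[W]=1$ by choosing $\alpha=\rho$, whatever the discriminator does.

The only analytic inequality in the proof is $\log x\le x-1$, and the theorem itself implies it. To see this, take a constant encoder and an unrestricted discriminator with output $q=x\rho$. The theorem gives $\log x+\frac{1-\rho}{\rho}\log\frac{1-x\rho}{1-\rho}\le0$, which becomes $\log x\le x-1$ as $\rho\to0$.

Applying the same inequality to $1/W$ yields the converse.

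\begin{proposition}[\textbf{Necessity of Alignment}]\label{prp:converse}
If $D$ has output $q=\alpha$, then $L_d(D,E)\le H(\rho)$, with equality if and only if $\alpha=\rho$.
\end{proposition}

Under the original capacity assumption, the optimal encoders are therefore exactly those with $\alpha=\rho$. Neither this proposition nor the lower bound in the proof of Theorem~\ref{thm:main} uses \eqref{eq:C}. So the bound and its equality case also hold for any single encoder whose $\alpha$ can be represented.

\subsection{Implication for the Inner-Product Discriminator}\label{sec:implication}
The results below are not needed for Sec.~\ref{sec:analysis}; they show that its hypotheses cannot be omitted. Here $q=\sigma(D(\e)^\top D(\e'))$, and $D$ ranges over any family of maps into $\mathbb R^k$, $k\ge1$, that contains the constant maps.

\textbf{Dense Graphs.}
This discriminator has $q_D(\e,\e)\ge1/2$. It cannot represent $\alpha$ when, for example, $\e=u$ and the graph has no self-loops, since then $\alpha(\e,\e)=0$. The original proof thus does not apply to it, however large the network. Ours applies as soon as $\rho\ge1/2$.

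\begin{cor}[\textbf{Dense Graphs}]\label{cor:dense}
If $\rho\ge1/2$, all conclusions of Theorem~\ref{thm:main} hold for the inner-product discriminator.
\end{cor}

\textbf{Sparse Graphs.}
Below this density, the value of the game changes.

\begin{proposition}[\textbf{Sparse Graphs}]\label{prp:sparse}
If $\rho<1/2$, then $C_d(E)\le\log2$, with equality when $\alpha=\rho$. In particular, $\max_E C_d(E)=\log2>H(\rho)$.
\end{proposition}

Stars and chains on $N\ge3$ equally likely domains have $\rho=2(N-1)/N^2<1/2$. For them the theorem is false if it is read with the plain inner product and no capacity assumption. A trainable bias, $q=\sigma(D(\e)^\top D(\e')+b)$, restores \eqref{eq:C} on every graph (take $D\equiv0$), and with it Theorem~\ref{thm:main}.

\textbf{Cliques.}
Even on dense graphs, the converse can fail when $\alpha$ cannot be represented.

\begin{proposition}[\textbf{Cliques}]\label{prp:clique}
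For a clique without self-loops on $N\ge2$ equally likely domains, every encoder has $C_d(E)=H(\rho)$.
\end{proposition}

Thus the conclusion that a clique forces uniform alignment \citep[Corollary 4.2]{GRDA} needs a richer discriminator. These statements concern the population loss with independent pairs; the experiments of \citet{GRDA} sample domains differently.

\section{Conclusion}
We have derived the global optimum of GRDA from a constant discriminator and the inequality $\log x\le x-1$, without computing a best response to a general encoder. The argument recovers the whole theorem under a weaker capacity assumption, and for the plain inner product the value is $H(\max\{\rho,1/2\})$. A natural next question is how the optimum changes when pairs of domains are not sampled independently.

\begin{thebibliography}{99}
\bibitem[Belrose et~al.(2023)]{LEACE}
N.~Belrose, D.~Schneider-Joseph, S.~Ravfogel, R.~Cotterell, E.~Raff, and S.~Biderman. LEACE: Perfect linear concept erasure in closed form. In \emph{NeurIPS}, 2023.

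\bibitem[Burkart and Kir\'aly(2017)]{BK}
S.~Burkart and F.~J. Kir\'aly. Predictive independence testing, predictive conditional independence testing, and predictive graphical modelling. arXiv:1711.05869, 2017.

\bibitem[Cover and Thomas(2006)]{CT}
T.~M. Cover and J.~A. Thomas. \emph{Elements of Information Theory}. Wiley, second edition, 2006.

\bibitem[Farnia and Ozdaglar(2020)]{FO}
F.~Farnia and A.~Ozdaglar. GANs may have no Nash equilibria. arXiv:2002.09124, 2020.

\bibitem[Goodfellow et~al.(2014)]{GAN}
I.~Goodfellow, J.~Pouget-Abadie, M.~Mirza, B.~Xu, D.~Warde-Farley, S.~Ozair, A.~Courville, and Y.~Bengio. Generative adversarial nets. In \emph{NIPS}, 2014.

\bibitem[Hasanzadeh et~al.(2019)]{SIGVAE}
A.~Hasanzadeh, E.~Hajiramezanali, N.~Duffield, K.~R. Narayanan, M.~Zhou, and X.~Qian. Semi-implicit graph variational auto-encoders. arXiv:1908.07078, 2019.

\bibitem[Kelly(1956)]{Kelly}
J.~L. Kelly. A new interpretation of information rate. \emph{Bell System Technical Journal}, 35:917--926, 1956.

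\bibitem[Liu et~al.(2023)]{TSDA}
T.~Liu, Z.~Xu, H.~He, G.-Y. Hao, G.-H. Lee, and H.~Wang. Taxonomy-structured domain adaptation. In \emph{ICML}, 2023.

\bibitem[Pandeva et~al.(2022)]{EC2ST}
T.~Pandeva, T.~Bakker, C.~A. Naesseth, and P.~Forr\'e. E-valuating classifier two-sample tests. arXiv:2210.13027, 2022.

\bibitem[Xu et~al.(2020)]{Vinfo}
Y.~Xu, S.~Zhao, J.~Song, R.~Stewart, and S.~Ermon. A theory of usable information under computational constraints. In \emph{ICLR}, 2020.

\bibitem[Xu et~al.(2022)]{GRDA}
Z.~Xu, H.~He, G.-H. Lee, Y.~Wang, and H.~Wang. Graph-relational domain adaptation. In \emph{ICLR}, 2022. arXiv:2202.03628.

\bibitem[Zhai et~al.(2023)]{SigLIP}
X.~Zhai, B.~Mustafa, A.~Kolesnikov, and L.~Beyer. Sigmoid loss for language image pre-training. In \emph{ICCV}, 2023.
\end{thebibliography}

\appendix
\section{Proof}\label{app:proof}

\begin{restated}{Theorem~\ref{thm:main}}{Global Optimum for GRDA}
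Under \eqref{eq:C}, $C_d(E)\le H(\EB[\alpha])=H(\rho)$. Equality holds when $\alpha=\rho$, and in particular when $\e$ is independent of $u$.
\end{restated}

\begin{proof}
Eqn.~\ref{eq:alpha} gives $\EB[\alpha]=\rho$. Against any encoder, a constant output $c$ has loss $-\rho\log c-(1-\rho)\log(1-c)$. Taking $c=\rho$, or $c\to\rho$, gives $C_d(E)\le H(\rho)$.

Now let $\alpha=\rho$. We show that $L_d(D,E)\ge H(\rho)$ for every $D$. If $\rho\in\{0,1\}$, this says that the loss is nonnegative. Otherwise, since $q$ is a function of $(\e,\e')$, Eqns.~\ref{eq:alpha} and~\ref{eq:W} give $\EB[W|\e,\e']=q+(1-q)=1$. Hence, by Eqn.~\ref{eq:gain},
\begin{align*}
H(\rho)-L_d(D,E)=\EB[\log W]\le\EB[W-1]=0.
\end{align*}
Finally, if $\e$ is independent of $u$, as it is for a constant encoder, then $p(i|\e)=p(i)$ and so $\alpha=\rho$.
\end{proof}

\begin{restated}{Proposition~\ref{prp:converse}}{Necessity of Alignment}
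If $q=\alpha$, then $L_d(D,E)\le H(\rho)$, with equality if and only if $\alpha=\rho$.
\end{restated}

\begin{proof}
If $\rho\in\{0,1\}$, then $a=\alpha=q=\rho$ and both sides are zero. Let $0<\rho<1$. By Eqn.~\ref{eq:alpha}, the events $\{a=1,\alpha=0\}$ and $\{a=0,\alpha=1\}$ are null, so $W>0$ and
\begin{align*}
\EB[1/W\,|\,\e,\e']=\rho\,\mathbf 1\{\alpha>0\}+(1-\rho)\,\mathbf 1\{\alpha<1\}\le1.
\end{align*}
Hence $H(\rho)-L_d(D,E)=\EB[\log W]\ge\EB[1-1/W]\ge0$. Since $\log w>1-1/w$ for $w\ne1$, the left side is zero exactly when $W=1$. For either value of $a$, this means $\alpha=\rho$.
\end{proof}

The remaining proofs concern the inner-product discriminator of Sec.~\ref{sec:implication}.

\begin{restated}{Corollary~\ref{cor:dense}}{Dense Graphs}
If $\rho\ge1/2$, all conclusions of Theorem~\ref{thm:main} hold.
\end{restated}

\begin{proof}
The constant map $D\equiv\z$ has output $\sigma(\|\z\|^2)$. These outputs fill $[1/2,1)$, so \eqref{eq:C} holds.
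\end{proof}

\begin{restated}{Proposition~\ref{prp:sparse}}{Sparse Graphs}
If $\rho<1/2$, then $C_d(E)\le\log2$, with equality when $\alpha=\rho$.
\end{restated}

\begin{proof}
The map $D\equiv0$ has loss $\log2$, which gives the upper bound.

A lower bound on the loss of all bounded maps extends to all maps. Indeed, let $D$ have finite loss and put $D_M=D\cdot\mathbf 1\{\|D\|\le M\}$. On each pair of samples, the loss of $D_M$ is either $\log2$ or the loss of $D$, and it is the latter for large $M$. Dominated convergence gives $L_d(D_M,E)\to L_d(D,E)$.

So let $D$ be bounded and put $s=D(\e)^\top D(\e')$. The loss on a pair is $\log(1+\exp s)-as$. For $0<r<1$, the weighted arithmetic--geometric mean inequality gives
\begin{align*}
1+\exp s=(1-r)\cdot\frac1{1-r}+r\cdot\frac{\exp s}{r}\ge\exp(H(r)+rs).
\end{align*}
Therefore, for any graph and any encoder,
\begin{align}
L_d(D,E)\ge H(r)+\EB[(r-a)s].\label{eq:tangent}
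\end{align}
If $\alpha=\rho$, then $\EB[as]=\rho\,\EB[s]$. By independence, $\EB[s]=\|\EB[D(\e)]\|^2\ge0$. Taking $r=1/2$ yields $L_d(D,E)\ge\log2+(1/2-\rho)\EB[s]\ge\log2$.
\end{proof}

\begin{restated}{Proposition~\ref{prp:clique}}{Cliques}
For a clique without self-loops on $N\ge2$ equally likely domains, every encoder has $C_d(E)=H(\rho)$.
\end{restated}

\begin{proof}
Here $\rho=1-1/N\ge1/2$, so Corollary~\ref{cor:dense} gives the upper bound. For the lower bound we may again take $D$ bounded. Put $\m_i=\EB[D(\e)|u=i]$ and $\m=N^{-1}\sum_i\m_i$. Since $\rho-a=\mathbf 1\{u=u'\}-1/N$, independence gives
\begin{align*}
\EB[(\rho-a)s]=\frac1{N^2}\sum_i\|\m_i\|^2-\frac1N\|\m\|^2=\frac1{N^2}\sum_i\|\m_i-\m\|^2\ge0.
\end{align*}
Eqn.~\ref{eq:tangent} with $r=\rho$ now gives $L_d(D,E)\ge H(\rho)$.
\end{proof}

\end{document}
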